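# How Many Features Can a Deep Low-Rank Transformer Learn In Context?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2024) explain the effect of model scale on in-context learning (ICL) by showing that an optimal linear attention layer of rank $r$ keeps the top $r$ features of a regression task. We determine how far this extends to deep models. We allow linear transformers of any depth and width, with positional encodings and unrestricted weights, whose key-query ranks sum to $R$. Such models cover $\Theta(R^2)$ features: two layers of total rank $3\lceil\sqrt k\rceil$ reproduce the optimal rank-$k$ layer exactly, and a lower bound shows that no depth improves this order. For $d$ isotropic features and context length proportional to $d$, the optimal loss then stays flat until $R$ is of order $d$. Every near-optimal model on this plateau computes one gradient step. Every near-optimal model far above it computes least squares and is more sensitive to label noise. Finally, the total rank needed for nontrivial prediction is $\Theta(d)$ without positional information, $\Theta(\sqrt d)$ with one bit marking the query, and $\Theta(\log d)$ with positional encodings and softmax attention.

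## 1 Introduction

Language models of different sizes use the same prompt differently. For example, corrupting the labels of the demonstrations affects large models more than small ones (Wei et al., 2023). Shi et al. (2024) account for this by counting features. In their regression setting, the size of one linear attention layer is the rank of its key-query matrix. Each unit of rank buys one eigendirection of the input covariance, and each direction admits more noise.

That analysis concerns one layer, and its authors list multiple layers as a limitation. The natural guess is that ranks add, so that $L$ layers of rank $r$ cover $Lr$ features. However, a deep model computes a polynomial of degree up to $3^L$, and its value matrices may have full rank. It is not clear that key-query rank limits it at all. We therefore ask:

*How many features can a given key-query rank buy when depth is unrestricted?*

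We study this in two settings: (1) a general input covariance, where we count the features covered; (2) isotropic inputs, where we also identify the predictor that optimal models compute. Model scale is the sum $R$ of all key-query ranks.

**Our contributions:**

- We reproduce the optimal rank-$k$ layer exactly with total rank $O(\sqrt k)$, even with one head per layer (Theorem 4.1).
- We prove a matching lower bound for every depth, width, context length and choice of weights (Theorem 4.2). For power-law spectra, the optimal scaling exponent is exactly twice that of one layer (Corollary 4.3).
- We show that raising $R$ from $3\lceil\sqrt d\rceil$ to any $o(d)$ gives no asymptotic gain (Theorem 5.1). We find the least possible noise sensitivity of near-optimal models below, on and above this plateau (Theorem 5.2).
- We show that the quadratic law becomes linear without positional information and exponential with softmax (Theorem 6.1).

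The main tool is a reduction. Any linear transformer of total rank $R$ yields an equally accurate estimator of the task vector that sees only the vector's norm and $O(R^2)$ adaptive linear measurements of it.

## 2 Related Work

**In-context regression.** One linear attention layer can take a gradient step (von Oswald et al., 2023), and a preconditioned step is optimal for one layer (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024). The closest work to ours is the rank-constrained optimum of Shi et al. (2024). Zhang et al. (2025) study how the low-rank heads of one layer acquire principal components during training. For deep models, Gatmiry et al. (2024) prove depth lower bounds in terms of the condition number, Bordelon et al. (2025) derive scaling laws in a solvable model, and Raj and Reddy (2026) study communication-constrained attention. Zhang et al. (2026) use the sum of head dimensions over layers as an empirical measure of capacity. To our knowledge, neither the quadratic law nor the plateau has appeared before.

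**Attention rank.** Bhojanapalli et al. (2020), Sanford et al. (2023) and Amsel et al. (2024) prove limitations of low-rank attention in one layer. Amsel et al. also show, for a nearest-neighbor task with short contexts, that depth and positional encodings can compensate for low rank. Our lower bounds hold at every depth.

**Techniques.** Tokens serve as parallel workspace in Pfau et al. (2024), and our square-root blocking is in the spirit of Paterson and Stockmeyer (1973). Fixing one factor of each product to linearize a computation is a classical idea in algebraic complexity (Winograd, 1970). Conditioning Gaussians on adaptive measurements is standard (Traub et al., 1988), and Braverman et al. (2020) use Wishart matrices in query lower bounds for regression. Proposition 4.4 counts the composed value paths described by Elhage et al. (2021).

## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\Pi_S$ for the orthogonal projection onto a subspace $S$. A sequence of linear measurements is *adaptive* if each may depend on the earlier answers.

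**In-context learning.** We use the data model of Shi et al. (2024). Draw $x_1,\dots,x_N,x_q\sim\mathcal N(0,\Lambda)$ and $w\sim\mathcal N(0,I_d)$ independently. Let $X\in\mathbb R^{N\times d}$ have rows $x_n^\top$, and put $y=Xw$ and $y_q=\langle w,x_q\rangle$. The prompt and the loss are

$$E=\begin{pmatrix}x_1&\cdots&x_N&x_q\\ y_1&\cdots&y_N&0\end{pmatrix},\qquad \mathcal L(f)=\mathbb E\,(f(E)-y_q)^2 .$$

The covariance $\Lambda$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and orthonormal eigenvectors $\phi_i$. Let $\operatorname{tail}(k)=\sum_{i>k}\lambda_i$.

**Deep linear self-attention networks.** A model of width $D$ starts from $Z^{(0)}=AE+B$. Here $A\in\mathbb R^{D\times(d+1)}$ is an embedding and $B\in\mathbb R^{D\times(N+1)}$ is a positional encoding. Each layer has any number of heads and applies

$$Z\ \longleftarrow\ Z+\frac1N\sum_h W_h^{PV}ZZ^\top W_h^{KQ}Z. \tag{1}$$

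The prediction is $f=o^\top Z^{(L)}e_{N+1}$, a linear readout of the last token. Shi et al. study the case of one layer and one head, with $A=I$ and $B=0$. As in their model, there is no attention mask.

**The one-layer solution.** Their optimal rank-$k$ predictor is

$$f_k=\sum_{i\le k}\frac{\langle\phi_i,X^\top y\rangle\langle\phi_i,x_q\rangle}{(N+1)\lambda_i+\operatorname{tr}\Lambda}.$$

Its loss is

$$\mathcal L(f_k)=\operatorname{tr}\Lambda-\sum_{i\le k}\frac{N\lambda_i^2}{(N+1)\lambda_i+\operatorname{tr}\Lambda}\ \le\ \operatorname{tail}(k)+\frac{2k\operatorname{tr}\Lambda}{N}. \tag{2}$$

## 4 General Covariance

**Measure model scale by total rank.** The *total rank* of a model is the sum of $\operatorname{rank}(W_h^{KQ})$ over all heads in all layers. For $R\ge1$, let $\mathcal L^*(R)$ be the infimum of $\mathcal L$ over all models of total rank at most $R$. Nothing else is constrained.

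### 4.1 Low Rank Construction

**Theorem 4.1 (Quadratically many features).** *Let $1\le k\le d$.*

*(a) If $N\ge\lceil\sqrt k\rceil$, a two-layer model of width $O(d)$ and total rank at most $3\lceil\sqrt k\rceil$ computes $f_k$ exactly.*

*(b) Let $r,\ell$ be positive integers with $\sqrt k\le\ell r\le N$. A model with $L=2(\ell+\lceil\log_2r\rceil+1)$ layers, each having one head of rank at most $r$, computes $f_k$ exactly.*

*Proof sketch.* The prediction $f_k$ is an inner product of two vectors of length $k$. Cut both into $\sqrt k$ slices and send slice $i$ to token $i$. A rank-one head multiplies a key by a value at every token and adds the results. It therefore performs $\sqrt k$ useful multiplications, and $\sqrt k$ such heads finish the inner product. The full proof is in Appendix B.1. ∎

**Example for Theorem 4.1.** Two layers of total rank $300$ reproduce the optimal layer of rank $10{,}000$. When $L\gg\log(2r)$, part (b) covers $(1/4-o(1))(Lr)^2$ features.

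### 4.2 Lower Bound

**Theorem 4.2 (Lower bound at every depth).** *Let $m=2R^2+2R+1$. For every $N$ and every partition $\mathcal P$ of $[d]$,*

$$\mathcal L^*(R)\ \ge\ \sum_{K\in\mathcal P}(|K|-m)_+\,\min_{i\in K}\lambda_i .$$

*In particular, $\mathcal L^*(R)\ge\frac12\operatorname{tail}(2m)$. If $\Lambda=I$, then $\mathcal L^*(R)\ge d-m$.*

*Proof sketch.* Split the model into $R$ rank-one units. Each unit writes one vector, and this vector affects the attention scores of a later unit through only two scalars. Once these $O(R^2)$ scalars are known, the output is affine in the remaining data. We build a random prompt around the unknown task vector so that each scalar costs one linear measurement of that vector. Rotation invariance then limits what the measurements reveal. The full proof is in Appendices B.2 and B.3. ∎

**Corollary 4.3 (The scaling exponent doubles).** *Let $\lambda_i=i^{-a}$ for a fixed $a>1$. If $R\ge3$, $d\ge4m$ and $N\ge R^{2a}$, then*

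$$\mathcal L^*(R)=\Theta\big(R^{-2(a-1)}\big),\qquad\text{whereas}\qquad \mathcal L(f_R)=\Theta\big(R^{-(a-1)}\big).$$

**Implications.** Rank remains a bottleneck in deep models, but capacity grows with the number of *pairs* of rank-one units. Two layers already attain the best exponent. With one head per layer, the depth $\Omega(\log r)$ in Theorem 4.1(b) is necessary to cover $r^2$ features, by the next bound (proved in Appendix B.4).

**Proposition 4.4 (Few heads).** *A model with $H$ heads in total and total rank $R$ has loss at least $\operatorname{tail}((2R+1)2^H)$. This also holds for softmax attention.*

## 5 Isotropic Features

Now let $\Lambda=I$. The full-rank solution is one gradient step from zero:

$$f_d=\frac{y^\top Xx_q}{N+d+1},\qquad \mathcal L(f_d)=\frac{d(d+1)}{N+d+1}.$$

By Theorem 4.1, it costs total rank $3\lceil\sqrt d\rceil$. We next ask what further rank can buy.

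### 5.1 Optimal Solution

**Theorem 5.1 (Plateau).** *For all $N$ and $d$, every model $f$ of total rank at most $R$ satisfies*

$$\mathcal L(f)\ge\mathcal L(f_d)-(4R+3),\qquad \mathbb E(f-f_d)^2\le2\big(\mathcal L(f)-\mathcal L(f_d)\big)+4(4R+3).$$

*Proof sketch.* Outside $2R$ fixed feature directions, the model sees the inputs only through $2R$ weighted sums over tokens. We compute the Bayes predictor given these sums and $X^\top y$. Its loss is within $4R+3$ of $\mathcal L(f_d)$. The full proof is in Appendix C.1. ∎

When $N$ is proportional to $d$, the first gradient step thus costs rank $\Theta(\sqrt d)$. Reducing its loss by any constant factor costs rank $\Omega(d)$.

### 5.2 Behavior Difference

Define the label-noise sensitivity by

$$\operatorname{Sens}(f)=\mathbb E\|\nabla_yf\|^2 .$$

Adding independent $\mathcal N(0,\sigma^2)$ noise to the context labels changes the prediction by $\sigma^2\operatorname{Sens}(f)+O(\sigma^4)$ in mean square. For $f_k$, this is the coefficient of $\sigma^2$ in the evaluation loss of Shi et al. with $N$ test examples.

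Let $d\to\infty$ with $N/d\to\alpha\in(0,\infty)$. Call a sequence of models of total rank at most $R=R(d)$ *near-optimal* if $\mathcal L(f)=\mathcal L^*(R)+o(d)$. Let $f_{\rm LS}=\langle X^+y,x_q\rangle$ be minimum-norm least squares. The following theorem is proved in Appendix C.2.

**Theorem 5.2 (Behavior difference at every depth).** *In each row below, $\mathcal L^*(R)/d$ has the stated limit. Every near-optimal sequence satisfies $\mathbb E(f-f_\circ)^2=o(d)$ and $\liminf\operatorname{Sens}(f)\ge s_\circ$. Some near-optimal sequence has $\operatorname{Sens}(f)\to s_\circ$.*

| Total rank | Limit of $\mathcal L^*(R)/d$ | $f_\circ$ | $s_\circ$ |
|---|---|---|---|
| $R=o(\sqrt d)$ | $1$ | $0$ | $0$ |
| $3\lceil\sqrt d\rceil\le R=o(d)$ | $\dfrac1{1+\alpha}$ | $f_d$ | $\dfrac{\alpha}{(1+\alpha)^2}$ |
| $R/d\to\infty$ | $(1-\alpha)_+$ | $f_{\rm LS}$ | $\dfrac{\min(1,\alpha)}{\lvert1-\alpha\rvert}$ |

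*The last entry is $+\infty$ when $\alpha=1$.*

**Implications.** Larger optimal models are forced to be more sensitive, for two reasons. Near $R=\sqrt d$ they cover more features, which is the mechanism of Shi et al. The sensitivity needed for this is at most $1/4$. Near $R=d$ they change algorithm, and the second increase can be arbitrarily large. The last entry is the known variance of least squares (Hastie et al., 2022). The theorem shows that no near-optimal transformer avoids it.

## 6 More Discussions about the Architecture

The construction uses positional information, and the lower bound uses linear attention. Both are needed. In the *softmax model*, we replace $Z^\top W_h^{KQ}Z/N$ in (1) by the column-wise softmax of $Z^\top W_h^{KQ}Z$. We add one blank start token, which carries only a positional encoding, and charge each head rank at least one. The following theorem is proved in Appendix D.

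**Theorem 6.1 (Three laws).** *Let $\Lambda=I$ and $N/d\to\alpha\in(0,\infty)$, and fix $0<\varepsilon<\alpha/(1+\alpha)$. The least total rank that achieves loss at most $(1-\varepsilon)d$ is:*

*(a) $\Theta(d)$ for linear attention with $B=0$;*

*(b) $\Theta(\sqrt d)$ for linear attention, whether $B$ is arbitrary or a single bit marking the query;*

*(c) $\Theta(\log d)$ for the softmax model with arbitrary $B$.*

A feature count proportional to rank therefore survives at every depth in the embedding of Shi et al., but one extra input bit breaks it.

## 7 Conclusion

Deep linear transformers with positional encodings cover a number of features quadratic in their total key-query rank, and no more. Once all features are covered, a long plateau separates one gradient step from least squares. The conclusion that larger optimal models are more sensitive to label noise persists without any restriction on depth.

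# Appendix

## A Limitations

We study optimal parameters and do not claim that training finds them. The constants in Theorems 4.1 and 4.2 do not match, and we do not determine the loss curves inside the transitions $R\asymp\sqrt d$ and $R\asymp d$. Our models have no MLPs, normalization or masks. In particular, the constructions let context tokens attend to the query, as (1) permits. We do not address the parity setting of Shi et al.

## B Deferred Proof for General Covariance

Write each key-query matrix as a sum of rank-one matrices $\mathbf k\mathbf q^\top$, and absorb $1/N$ into the value matrix $P$. A head of rank $r$ is then a sum of $r$ *units* $(P,\mathbf k,\mathbf q)$ sharing the same $P$. If $z_j$ denotes column $j$ of $Z$, a unit adds

$$\langle\mathbf q,z_n\rangle\sum_j\langle\mathbf k,z_j\rangle\,Pz_j$$

to token $n$. We call $\mathbf k$ its key and $\mathbf q$ its selector.

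### B.1 Proof of Theorem 4.1

Put $c=\lceil\sqrt k\rceil$ in (a) and $c=\ell r$ in (b). After padding with zeros, there are fixed $M_1,M_2\in\mathbb R^{c^2\times d}$ such that

$$f_k=\langle a,b\rangle,\qquad a=\sum_{n\le N}y_nM_1x_n,\qquad b=M_2x_q .$$

Cut $a$ and $b$ into consecutive slices $a^{(i)},b^{(i)}\in\mathbb R^c$ for $i\in[c]$. Each token holds its data, two registers and an output coordinate. It also holds positional tags $t_i$ for $i\in[c]\cup\{N+1\}$, where $t_i$ is $1$ at token $i$ and $0$ elsewhere. Registers and outputs start at zero.

**Part (a).** The registers have length $c$. For each $i\in[c]$, the first layer has two rank-one heads with selector $t_i$.

- The first has the label as key and writes slice $i$ of $M_1x$ to register 1.
- The second has key $t_{N+1}$ and writes slice $i$ of $M_2x$ to register 2.

Token $i\le c$ now holds $(a^{(i)},b^{(i)})$, and all other registers are zero.

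For each $j\in[c]$, the second layer has a rank-one head with selector $t_{N+1}$. Its key is entry $j$ of register 1, and it writes entry $j$ of register 2 to the output. The query receives $\sum_j\sum_ia_j^{(i)}b_j^{(i)}=f_k$. The total rank is $3c$.

**Part (b).** The registers have length $c^2$, and each token also has an accumulator of length $r$, initially zero. Using tags as keys and selectors, one head of rank $r$ can add $Pz_j$ to token $n$ for any $r$ prescribed pairs $(j,n)$ of tagged tokens.

1. *Load.* Two rank-one layers write $a$ and $b$ to token 1, as in (a).
2. *Spread.* Suppose each token $n\le j$ holds $a$ and $b$ shifted left by $n-1$ slices, and all other registers are zero. One layer copies tokens $1,\dots,j'$ to $j+1,\dots,j+j'$ with a further shift of $j$ slices, where $j'=\min(j,r,c-j)$. After at most $\lceil\log_2r\rceil+\ell-1$ layers, the registers of every token $n\le c$ begin with $a^{(n)}$ and $b^{(n)}$.
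3. *Multiply.* For $i=0,\dots,\ell-1$, use one layer whose value matrix writes entries $ir+1,\dots,ir+r$ of register 2 to the accumulator. Its $j$-th unit has selector $t_j$, and its key is entry $ir+j$ of register 1. This adds $\sum_na^{(n)}_{ir+j}b^{(n)}_{ir+j}$ to accumulator entry $j$ of token $j$. After these $\ell$ layers, the $r$ diagonal entries sum to $f_k$.
4. *Fold.* Suppose the first $h$ diagonal entries sum to $f_k$, and put $h'=\lceil h/2\rceil$. One layer adds the accumulator of token $h'+j$, shifted left by $h'$, to that of token $j$, for all $j\le h-h'$. Now the first $h'$ diagonal entries sum to $f_k$. After $\lceil\log_2r\rceil$ layers, token 1 holds $f_k$.
5. *Return.* One rank-one layer copies this number to the query's output.

The number of layers is at most $2(\ell+\lceil\log_2r\rceil+1)$. ∎

### B.2 Structure of the Forward Pass

Since $A$ is arbitrary, we may whiten the inputs. From now on, $x_n,x_q\sim\mathcal N(0,I)$ and $y=X\beta$, with $\beta\sim\mathcal N(0,\operatorname{diag}(\lambda_i))$. Let $\bar X\in\mathbb R^{(N+1)\times d}$ be $X$ with the row $x_q^\top$ appended.

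List the units $(P_t,\mathbf k_t,\mathbf q_t)$, $t\in[R]$, in layer order, adding zero units if necessary. We use two subspaces.

- $S\subseteq\mathbb R^d$ is any fixed subspace containing the $x$-parts (the first $d$ coordinates) of all $A^\top\mathbf k_t$ and $A^\top\mathbf q_t$. The smallest choice has dimension at most $2R$.
- $T\subseteq\mathbb R^{N+1}$ is spanned by the vectors $\kappa_t^0=Z^{(0)\top}\mathbf k_t$ and $\rho_t^0=Z^{(0)\top}\mathbf q_t$. It has dimension at most $2R$.

The data $\mathcal I=(\bar X\Pi_S,\,y)$ determine every $\kappa_t^0$ and $\rho_t^0$, and hence $T$.

**Lemma B.1.** *There are a fixed $c_0\in\mathbb R^d$ and a procedure that, given $\mathcal I$, makes at most $R(R-1)$ adaptive linear measurements of $\Pi_T\bar X$ and returns an affine function $F$ such that*

$$f=\langle c_0,x_q\rangle+F(\Pi_T\bar X).$$

*In particular, $f-\langle c_0,x_q\rangle$ is a function of $\mathcal I$ and $\Pi_T\bar X$.*

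*Proof.* Write $s\prec t$ if unit $s$ is in a strictly earlier layer than unit $t$. Let $Z_t$ be the input to the layer of unit $t$, and put

$$\kappa_t=Z_t^\top\mathbf k_t,\qquad\rho_t=Z_t^\top\mathbf q_t,\qquad u_t=P_tZ_t\kappa_t .$$

Then $Z_t=Z^{(0)}+\sum_{s\prec t}u_s\rho_s^\top$, so

$$\kappa_t=\kappa_t^0+\sum_{s\prec t}\langle\mathbf k_t,u_s\rangle\rho_s,\qquad \rho_t=\rho_t^0+\sum_{s\prec t}\langle\mathbf q_t,u_s\rangle\rho_s, \tag{3}$$

$$u_t=P_t\Big(Z^{(0)}\kappa_t+\sum_{s\prec t}\langle\rho_s,\kappa_t\rangle u_s\Big). \tag{4}$$

Call an object *known* if it is determined by $\mathcal I$ and the answers so far. We show by induction that $\kappa_t$ and $\rho_t$ are known vectors in $T$, and that $u_t$ is a known affine function of $\Pi_T\bar X$.

At step $t$, obtain $\langle\mathbf k_t,u_s\rangle$ and $\langle\mathbf q_t,u_s\rangle$ for all $s\prec t$. By induction, this takes at most $2(t-1)$ linear measurements. By (3), $\kappa_t$ and $\rho_t$ are now known and lie in $T$. Since $\kappa_t\in T$, we have $\bar X^\top\kappa_t=(\Pi_T\bar X)^\top\kappa_t$. Thus $Z^{(0)}\kappa_t$ is a known affine function of $\Pi_T\bar X$, and by (4) so is $u_t$.

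The total number of measurements is at most $R(R-1)$. Finally,

$$f=o^\top Z^{(0)}e_{N+1}+\sum_t(\rho_t)_{N+1}\langle o,u_t\rangle ,$$

and the first term is a fixed affine function of $x_q$. ∎

### B.3 Proof of Theorem 4.2 and Corollary 4.3

**Lemma B.2 (Reduction to linear measurements).** *For every model of total rank at most $R$, there is a randomized estimator that receives $\|\beta\|$ and makes at most $2R(R+1)$ adaptive linear measurements of $\beta$. For every fixed $\beta$, its output satisfies*

$$\mathbb E\|\hat\beta-\beta\|^2\le\mathbb E_{X,x_q}(f-\langle\beta,x_q\rangle)^2 .$$

*Proof.* Take $\dim S\le2R$.

**First, we build a prompt.** The estimator measures $\Pi_S\beta$ and computes $\gamma=\|\Pi_{S^\perp}\beta\|$ from $\|\beta\|$. If $\gamma=0$, it outputs $\beta$. Otherwise let $\omega=\Pi_{S^\perp}\beta/\gamma$. Any linear measurement of $\omega$ is now a linear measurement of $\beta$.

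The estimator draws independent standard Gaussians $G\in\mathbb R^{N\times d}$, $g\in\mathbb R^N$ and $x_q\in\mathbb R^d$. It will access $x_q$ only through linear measurements, starting with $\Pi_Sx_q$. Define

$$X=G(I-\omega\omega^\top)+g\omega^\top .$$

For fixed $\beta$, this is a standard Gaussian matrix independent of $x_q$, so the prompt has the correct law. The estimator does not know $X$. It does know $\mathcal I$, because

$$X\Pi_S=G\Pi_S,\qquad y=G\Pi_S\beta+\gamma g .$$

**Second, we run the model.** For each vector $\tau=(\tau',\tau_q)\in\mathbb R^N\times\mathbb R$ in a basis of $T$, measure $\langle G^\top\tau',\omega\rangle$. Then

$$\bar X^\top\tau=G^\top\tau'+\big(\langle\tau',g\rangle-\langle G^\top\tau',\omega\rangle\big)\omega+\tau_qx_q$$

is a known affine function of $(\beta,x_q)$. Hence so is $\Pi_T\bar X$. Each measurement in Lemma B.1 can therefore be answered by one measurement of $\beta$ and one of $x_q$. At the end,

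$$f=a+\langle b,\beta\rangle+\langle v,x_q\rangle$$

with $a,b,v$ known.

**Third, we extract an estimate.** Let $J\supseteq S$ be the span of the directions in which $x_q$ was measured. Measure $\Pi_J\beta$, which takes at most $R(R-1)$ new measurements, and output

$$\hat\beta=\Pi_J\beta+\Pi_{J^\perp}v .$$

The number of measurements of $\beta$ is at most $2R+2R+2R(R-1)=2R(R+1)$.

Fix $\beta$, $G$ and $g$. The whole run is then an adaptive sequence of linear measurements of $x_q$. By Lemma B.3(i), given the answers, $\Pi_{J^\perp}x_q$ is standard Gaussian on $J^\perp$. The conditional variance of $f-\langle\beta,x_q\rangle$ is therefore

$$\|\Pi_{J^\perp}(v-\beta)\|^2=\|\hat\beta-\beta\|^2 .$$

Taking expectations proves the lemma. ∎

*Proof of Theorem 4.2.* Fix $K\in\mathcal P$ and let $\lambda=\min_{i\in K}\lambda_i$. Write $\beta=\sqrt\lambda\,\zeta+\beta'$, where $\zeta$ is standard Gaussian on the coordinates in $K$ and $\beta'$ is an independent Gaussian vector. Condition on $\beta'$. Since

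$$\|\beta\|^2=\lambda\|\zeta\|^2+2\sqrt\lambda\,\langle\zeta,\beta'\rangle+\|\beta'\|^2,$$

the estimator of Lemma B.2 can be run from $\|\zeta\|$ and at most $2R(R+1)+1=m$ adaptive linear measurements of $\zeta$. Lemma B.3(ii) gives

$$\mathbb E\sum_{i\in K}(\hat\beta_i-\beta_i)^2\ge\lambda\,(|K|-m)_+ .$$

Summing over $K$ and applying Lemma B.2 proves the main inequality.

The single block $K=[d]$ gives the isotropic bound. Consecutive blocks of length $2m$ give the lower bound $m\sum_{j\le d/(2m)}\lambda_{2mj}$. This is at least $\frac12\operatorname{tail}(2m)$, because $2m\lambda_{2mj}$ is at least the sum of the (at most $2m$) eigenvalues in the next block. ∎

*Proof of Corollary 4.3.* Theorem 4.2 gives $\mathcal L^*(R)\ge m(4m)^{-a}$. For the upper bound, apply Theorem 4.1(a) with $k=\lfloor R/3\rfloor^2$. Both terms on the right of (2) are then $O(R^{2-2a})$. The claim about $f_R$ follows from (2) and $\mathcal L(f_R)\ge\operatorname{tail}(R)$. ∎

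### B.4 Proof of Proposition 4.4

Let $\mathcal V_L=\operatorname{span}(o)$. Going backwards, let $\mathcal V_{j-1}$ be spanned by $\mathcal V_j$, the spaces $(W_h^{PV})^\top\mathcal V_j$ for the heads of layer $j$, and all keys and selectors of that layer. For either kind of attention, $\Pi_{\mathcal V_j}Z^{(j)}$ is a function of $\Pi_{\mathcal V_{j-1}}Z^{(j-1)}$.

If layer $j$ has $H_j$ heads and total rank $R_j$, then $\dim\mathcal V_{j-1}\le(1+H_j)\dim\mathcal V_j+2R_j$. Hence $\dim\mathcal V_0\le(2R+1)2^H$. So $f$ depends on $x_q$ only through its projection onto a fixed subspace $J$ of at most this dimension. The loss is at least $\mathbb E\|\Pi_{J^\perp}\beta\|^2\ge\operatorname{tail}(\dim J)$. ∎

### B.5 Auxiliary Lemma

**Lemma B.3.** *Suppose a procedure, possibly using independent randomness, makes at most $m$ adaptive linear measurements of $\zeta\sim\mathcal N(0,I_n)$.*

*(i) Given its randomness and the answers, the component of $\zeta$ orthogonal to the measured directions is standard Gaussian on their orthogonal complement.*

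*(ii) Even if the procedure first receives $\|\zeta\|$, its output satisfies $\mathbb E\|\hat\zeta-\zeta\|^2\ge n-m$.*

*Proof.* Condition on the randomness. We may discard redundant measurements and make the remaining directions orthonormal. Part (i) follows by induction, since orthogonal components of a standard Gaussian are independent.

For (ii), assume $m<n$ and pad to exactly $m$ directions. Let $\zeta_j$ be the component of $\zeta$ orthogonal to the first $j$ directions. By induction, given $\|\zeta\|$ and the first $j$ answers, $\zeta_j$ is uniform on a centered sphere in a space of dimension $n-j$. Thus

$$\mathbb E\|\zeta_{j+1}\|^2=\Big(1-\frac1{n-j}\Big)\mathbb E\|\zeta_j\|^2 ,$$

and $\mathbb E\|\zeta_m\|^2=n-m$. Since $\zeta_m$ has conditional mean zero, no estimate has smaller error. ∎

## C Deferred Proof for Isotropic Features

Here $\beta=w\sim\mathcal N(0,I_d)$. Identify $S^\perp$ with $\mathbb R^n$, and let $X_\perp\in\mathbb R^{N\times n}$ be the corresponding part of $X$. Write $\Pi_{S^\perp}\beta=\gamma\omega$ with $\|\omega\|=1$, and put $g=X\omega$. Then $\gamma^2\sim\chi^2_n$, $\omega$ is uniform on the sphere, and $g\sim\mathcal N(0,I_N)$. We can write

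$$X_\perp=g\omega^\top+G(I-\omega\omega^\top), \tag{5}$$

where $G$ is standard Gaussian and $X\Pi_S,\ \Pi_S\beta,\ \gamma,\ \omega,\ g,\ G,\ x_q$ are independent. The standard facts (F1)–(F4) used below are stated in Appendix C.3.

### C.1 Proof of Theorem 5.1

It suffices to find data that determine both $f$ and $f_d$, and whose Bayes predictor $f^*=\mathbb E[y_q\mid\text{data}]$ satisfies

$$\mathcal L(f^*)\ge\mathcal L(f_d)-(4R+3). \tag{6}$$

Indeed, $\mathbb E(f-f^*)^2=\mathcal L(f)-\mathcal L(f^*)$, and likewise for $f_d$. The first claim follows at once. The second follows from $(f-f_d)^2\le2(f-f^*)^2+2(f_d-f^*)^2$.

Put $d'=d-4R-2$. If $d'\le0$, then (6) is trivial, because $\mathcal L(f_d)\le d$. Otherwise take $\dim S=2R$, so that $n=d-2R$.

**First, we choose the data.** Let $\mathcal H=(X\Pi_S,\Pi_S\beta,\gamma,g)$, which determines $y$. Let $T'\subseteq\mathbb R^N$ be spanned by $g$, $y$, and the restrictions of all $\kappa_t^0,\rho_t^0$ to the first $N$ tokens. This space is determined by $\mathcal H$ and has dimension $p\le2R+2$.

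Choose an orthonormal basis $\tau_1=g/\|g\|,\tau_2,\dots,\tau_p$ of $T'$ as a function of $\mathcal H$. Let $V\in\mathbb R^{p\times n}$ have rows $\tau_j^\top X_\perp$. The data $(\mathcal H,V,x_q)$ determine $\mathcal I$, $\Pi_T\bar X$ and $X^\top y$. They therefore determine $f_d$ and, by Lemma B.1, $f$.

**Second, we compute the posterior mean.** Put $\theta=\|g\|e_1\in\mathbb R^p$. By (5),

$$V\omega=\theta,\qquad VV^\top=\theta\theta^\top+W,$$

where $W\sim\mathcal W_p(n-1)$ given $\mathcal H$. Note that $n-p\ge d'\ge1$.

Given $\mathcal H$, the joint law of $\omega$ and the rows of $V$ is rotation invariant. Reflecting $\omega$ across the row space of $V$ preserves both this invariance and the joint Gram matrix. By (F1), it preserves the law. Hence $\mathbb E[\omega\mid\mathcal H,V]$ is the projection of $\omega$ onto the row space,

$$\hat\omega=V^\top(VV^\top)^{-1}\theta .$$

The Sherman–Morrison formula gives

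$$\|\omega-\hat\omega\|^2=1-\theta^\top(\theta\theta^\top+W)^{-1}\theta=\frac1{1+\|g\|^2(W^{-1})_{11}} .$$

**Third, we bound the loss.** By (F2), given $\mathcal H$, the variable $1/(W^{-1})_{11}$ has law $\chi^2_{n-p}$, which stochastically dominates $\chi^2_{d'}$. The query $x_q$ is independent of $(\mathcal H,V,\omega)$. With independent chi-squared variables, we obtain

$$\mathcal L(f^*)=\mathbb E\,\gamma^2\|\omega-\hat\omega\|^2\ \ge\ n\,\mathbb E\frac{\chi^2_{d'}}{\chi^2_{d'}+\chi^2_N}=\frac{nd'}{N+d'}\ \ge\ \varphi(d'),$$

where $\varphi(t)=t^2/(N+t)$. The function $\varphi$ is $1$-Lipschitz on $[0,\infty)$, and $\mathcal L(f_d)\le\varphi(d+1)$. Since $d+1-d'=4R+3$, this proves (6). ∎

### C.2 Proof of Theorem 5.2

Every model is a polynomial in the prompt. For a vector $u=u(X,x_q)$ of polynomial growth, Gaussian integration by parts in $w$ gives

$$\mathbb E[f\,\langle w,u\rangle]=\mathbb E\langle\nabla_yf,Xu\rangle\le\sqrt{\operatorname{Sens}(f)\ \mathbb E\|Xu\|^2}. \tag{7}$$

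**Small rank.** Theorem 4.2 gives $d-m\le\mathcal L^*(R)\le d$ with $m=o(d)$. If $f$ has total rank at most $R$, so does $f/2$. Therefore

$$d-m\le\mathcal L(f/2)=\tfrac12\mathcal L(f)+\tfrac12d-\tfrac14\mathbb Ef^2 .$$

Thus near-optimal models have $\mathbb Ef^2=o(d)$. The zero model is near-optimal and has sensitivity zero.

**Intermediate rank.** Theorems 4.1(a) and 5.1 give $\mathcal L^*(R)=\mathcal L(f_d)+o(d)$. They also give $\mathbb E(f-f_d)^2=o(d)$ for near-optimal $f$. Consequently,

$$\mathbb E[fy_q]=\frac{Nd}{N+d+1}+o(d).$$

Apply (7) with $u=x_q$, for which $\mathbb E\|Xu\|^2=Nd$. This gives $\liminf\operatorname{Sens}(f)\ge\alpha/(1+\alpha)^2$. The model $f_d$ attains the limit, since $\operatorname{Sens}(f_d)=Nd/(N+d+1)^2$.

**Large rank.** The Bayes predictor given the full prompt is $f_{\rm LS}$, with loss $(d-N)_+$. Let $\Sigma=X^\top X/d$, let $\mu$ be its limiting spectral law from (F3), and put $\eta=(1+\sqrt\alpha)^{-2}$. Consider gradient descent:

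$$w_0=0,\qquad w_{j+1}=w_j+\frac\eta dX^\top(y-Xw_j).$$

We implement it as in von Oswald et al. (2023). The context label coordinates store the residuals $y-Xw_j$. One rank-$d$ layer subtracts $\langle w_{j+1}-w_j,x_n\rangle$ from the label coordinate of every token, including the query. A rank-one layer with key and selector $t_{N+1}$ then subtracts the query's label coordinate from its output and resets that coordinate to zero. Thus $\langle w_j,x_q\rangle$ costs total rank $j(d+1)$.

For fixed $j$, (F3) shows that this model satisfies

$$\frac{\mathcal L}{d}\to\int(1-\eta t)^{2j}\,d\mu(t),\qquad \operatorname{Sens}\to\int_{t>0}\frac{(1-(1-\eta t)^j)^2}{t}\,d\mu(t).$$

As $j\to\infty$, these converge monotonically to $(1-\alpha)_+$ and $s_\circ$. Since $R/d\to\infty$, we may let $j$ grow sufficiently slowly with $d$. This proves the loss limit and the attainability of $s_\circ$.

Every near-optimal $f$ now satisfies $\mathbb E(f-f_{\rm LS})^2=\mathcal L(f)-\mathcal L(f_{\rm LS})=o(d)$. Fix $\delta>0$, and let

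$$\psi(t)=\min(1/t,\ t/\delta^2),\qquad\psi(0)=0,\qquad u=\psi(\Sigma)x_q/d .$$

Since $u$ lies in the row space of $X$, the variable $\langle w,u\rangle$ is a function of the prompt. Its second moment is $O(1/d)$. Hence

$$\mathbb E[f\langle w,u\rangle]=\mathbb E[f_{\rm LS}\langle w,u\rangle]+o(1)=\mathbb E[y_q\langle w,u\rangle]+o(1)\to\int\psi\,d\mu .$$

Also $\mathbb E\|Xu\|^2\to\int t\psi^2\,d\mu\le\int\psi\,d\mu$. By (7), $\liminf\operatorname{Sens}(f)\ge\int\psi\,d\mu$. Letting $\delta\to0$ gives $s_\circ$. ∎

### C.3 Auxiliary Facts

**(F1)** Two tuples of vectors with the same Gram matrix differ by an orthogonal map. Therefore, if a random tuple has an orthogonally invariant law, its conditional law given its Gram matrix is uniform on the corresponding orbit.

**(F2)** (Muirhead, 1982; von Rosen, 1988.) Let $\mathcal W_p(\nu)$ be the law of $GG^\top$, where $G\in\mathbb R^{p\times\nu}$ is standard Gaussian and $\nu\ge p$. Its density on positive definite matrices is

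$$\pi(W)\propto(\det W)^{(\nu-p-1)/2}e^{-\operatorname{tr}W/2}.$$

Moreover, $1/(W^{-1})_{11}\sim\chi^2_{\nu-p+1}$. If $\nu>p+3$, then

$$\mathbb EW^{-2}=\frac{\nu-1}{(\nu-p)(\nu-p-1)(\nu-p-3)}\,I .$$

**(F3)** (Marchenko–Pastur law; Bai and Silverstein, 2010.) Let $N/d\to\alpha$. There is a probability measure $\mu$ on $[0,(1+\sqrt\alpha)^2]$ such that $\frac1d\mathbb E\operatorname{tr}\psi(X^\top X/d)\to\int\psi\,d\mu$ for every continuous $\psi$ of polynomial growth. It satisfies

$$\mu(\{0\})=(1-\alpha)_+,\qquad\int_{t>0}t^{-1}\,d\mu=\frac{\min(1,\alpha)}{|1-\alpha|}.$$

**(F4)** (Vershynin, 2018, Chapter 4, after integrating the tail bounds.) A standard Gaussian $G\in\mathbb R^{N\times c}$ satisfies $\mathbb E\|G\|_{\rm op}^8=O((N+c)^4)$. If $c\le N$, then $\mathbb E\|G^\top G/N-I\|_{\rm op}^4=O(c^2/N^2)$.

## D Deferred Proof for Other Architectures

### D.1 Proof of Theorem 6.1(a)

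The one-layer model $f_d$ gives the upper bound. The lower bound follows from the next lemma, since either its hypothesis holds or $R>(N-7)/4$.

**Lemma D.1.** *Let $\Lambda=I$, $B=0$ and $N\ge4R+7$. Every model of total rank at most $R$ has $\mathcal L(f)\ge d-12(2R+1)$.*

*Proof.* Put $s=2R+1\ge3$. We may assume $d\ge12s$. Choose $S$ of dimension $s$ that also contains the vector $c_0$ from Lemma B.1. Use the notation of Appendix C with $n=d-s$, and let a subscript $S$ denote coordinates in $S$. Put

$$\mathcal H=(\bar X_S,\beta_S,\gamma,g),\qquad \xi=\langle\omega,x_q\rangle .$$

Then $\xi\sim\mathcal N(0,1)$ is independent of $\mathcal H$, and $y_q=\langle\beta_S,x_{q,S}\rangle+\gamma\xi$.

**First, we identify what the model sees.** Define

$$C=[X_S,\ g]\in\mathbb R^{N\times(s+1)},\qquad z=\big(x_{q,S},\ -\langle\beta_S,x_{q,S}\rangle/\gamma\big)\in\mathbb R^{s+1}.$$

Let $T^+\subseteq\mathbb R^{N+1}$ be the column space of $C$ with the row $z^\top$ appended. It is determined by $\mathcal H$ and almost surely has dimension $p=s+1$. It contains the columns of $\bar X_S$ and the vector $(y,0)$. Since $B=0$, it contains $T$.

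Let the columns of $U$ be an orthonormal basis of $T^+$, chosen as a function of $\mathcal H$, and put $V=U^\top\bar X_\perp$. By Lemma B.1, $f$ is a function of $(\mathcal H,V)$. Therefore

$$\mathcal L(f)\ge n-\mathbb E[\gamma^2\hat\xi^2],\qquad\hat\xi=\mathbb E[\xi\mid\mathcal H,V]. \tag{8}$$

Applying (5) to all $N+1$ tokens gives

$$\Gamma:=VV^\top=\theta\theta^\top+W,\qquad\theta=U^\top(g,\xi),$$

where $W\sim\mathcal W_p(\nu)$, with $\nu=n-1$, is independent of $(\mathcal H,\xi)$. Given $(\mathcal H,\xi)$, the rows of $V$ have a rotation-invariant law. By (F1), $\hat\xi=\mathbb E[\xi\mid\mathcal H,\Gamma]$.

**Second, we bound the information about $\xi$.** Let $h=\|U^\top e_{N+1}\|^2$ and $\Delta=\partial_\xi(\theta\theta^\top)$. Then $\|\Delta\|_F^2\le4h(\|g\|^2+\xi^2)$.

Given $\mathcal H$, the pair $(\xi,\Gamma)$ has density proportional to $e^{-\xi^2/2}\pi(\Gamma-\theta\theta^\top)$. Since $\nu-p-1\ge24$, the density $\pi$, extended by zero, is twice continuously differentiable. Integration by parts in $\xi$ gives

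$$\hat\xi=-\mathbb E[\partial_\Delta\log\pi(W)\mid\mathcal H,\Gamma],$$

where $\partial_\Delta$ is the derivative in direction $\Delta$. For fixed symmetric $\Delta$,

$$\mathbb E(\partial_\Delta\log\pi)^2=-\mathbb E\,\partial_\Delta^2\log\pi=\frac{\nu-p-1}2\,\mathbb E\operatorname{tr}(W^{-1}\Delta W^{-1}\Delta)\le\frac{\nu-p-1}2\,\mathbb E\operatorname{tr}(W^{-2}\Delta^2).$$

Jensen's inequality and (F2) now give

$$\mathbb E[\hat\xi^2\mid\mathcal H]\le\frac{2(\nu-1)}{(\nu-p)(\nu-p-3)}\,h\,(\|g\|^2+1). \tag{9}$$

**Third, we average.** We have

$$h=z^\top(C^\top C+zz^\top)^{-1}z\le z^\top(C^\top C)^{-1}z .$$

The matrix $C$ is standard Gaussian and independent of $(\gamma,z)$. By sign symmetry of its columns, $\mathbb E[(\|g\|^2+1)(C^\top C)^{-1}]$ is diagonal.

Each diagonal entry of $(C^\top C)^{-1}$ is the inverse squared distance of a column from the span of the others. That squared distance has law $\chi^2_{N-s}$ and is independent of the other columns. The first $s$ diagonal entries of the expectation therefore equal $(N+1)/(N-s-2)$. For the last entry, $\|g\|^2$ is that squared distance plus an independent $\chi^2_s$, so the entry equals $(N-1)/(N-s-2)$. All entries are at most $2$, because $N\ge2s+5$. Hence

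$$\mathbb E[\gamma^2h(\|g\|^2+1)]\le2\,\mathbb E[\gamma^2\|z\|^2]=2s(n+1)\le2sd .$$

Finally, $\nu-1\le d$ and $\nu-p-3=d-2s-5\ge2d/3$. Thus (9) gives $\mathbb E[\gamma^2\hat\xi^2]\le9s$, and (8) gives $\mathcal L(f)\ge d-10s$. ∎

### D.2 Proof of Theorem 6.1(b)

Theorem 4.2 gives the lower bound for every $B$. It remains to give a construction whose only tag is $t_{N+1}$.

Let $c=\lceil\sqrt d\rceil$. Let $a$ and $b$ be the last $d-c$ coordinates of $X^\top y/(N+d+1)$ and of $x_q$, padded to length $c^2$. By (2), the predictor $\langle a,b\rangle$ has loss at most $\mathcal L(f_d)+c$.

In the construction of Theorem 4.1(a), replace each selector $t_i$, $i\in[c]$, by the $i$-th input coordinate. Divide the output by $N+1$. The model then computes $a^\top(\widehat\Sigma\otimes I_c)b$, where $\widehat\Sigma$ is the empirical second-moment matrix of the first $c$ coordinates over all $N+1$ tokens.

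The vector $b$ is centered, is independent of $(a,\widehat\Sigma)$, and has covariance at most $I$. Also $\|a\|\le\|X\|_{\rm op}^2\|w\|/(N+d+1)$. By Cauchy–Schwarz and (F4), the mean squared deviation from $\langle a,b\rangle$ is at most

$$\mathbb E\big[\|\widehat\Sigma-I\|_{\rm op}^2\|a\|^2\big]=O(cd/N)=o(d).$$

So total rank $3c$ achieves loss $d/(1+\alpha)+o(d)$, which is eventually below $(1-\varepsilon)d$. ∎

### D.3 Proof of Theorem 6.1(c)

Since $H\le R$, Proposition 4.4 requires $(2R+1)2^R\ge\varepsilon d$. This proves the lower bound.

For the upper bound, index the blank token by $0$. Positional coordinates are never overwritten, and value matrices read only data and registers. We use two operations, controlled by parameters $M\to\infty$ and $\delta\to0$.

**Move, with rank 2.** Fix any map $\sigma$ from tokens to tokens. Give the tokens distinct positional keys $p_j$ on the unit circle, and give token $n$ the positional selector $Mp_{\sigma(n)}$. As $M\to\infty$, the head adds $Pz_{\sigma(n)}$ to every token $n$. Tokens that should receive nothing, including token $0$, use $\sigma(n)=0$.

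**Sum, with total rank 3.** Fix a target $i\ne0$, and write $s_j=\langle\mathbf k,z_j\rangle$ and $v_j=Pz_j$. Take a rank-two head in which token $n$ gives token $j$ the score

$$M\,\mathbf 1[j=0]+\delta\,s_j\,\mathbf 1[n=i].$$

Subtract the rank-one head with $\delta=0$. Scale both by $1/(\delta\pi_M)$, where $\pi_M=1/(e^M+N+1)$. Tokens $n\ne i$ receive zero. The derivative of a softmax average is a covariance, so as $\delta\to0$ token $i$ receives

$$\sum_j(s_j-s_0)(v_j-v_0)-\pi_M\Big(\sum_j(s_j-s_0)\Big)\Big(\sum_j(v_j-v_0)\Big).$$

If $s_0=0$ and $v_0=0$, this tends to $\sum_js_jv_j$ as $M\to\infty$.

Now write $f_d=\langle a,b\rangle$ as in Appendix B.1, but with $N$ slices of length $\lceil d/N\rceil$. One Sum and one Move load $a$ and $b$ into token 1. Then $\lceil\log_2N\rceil$ Moves spread the slices by doubling, as in step 2 of Appendix B.1. Finally, $\lceil d/N\rceil$ Sums compute the inner product at the query. In the limiting computation, the data and registers of token $0$ stay zero, so the output is exactly $f_d$. The total rank is at most

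$$5+2\lceil\log_2N\rceil+3\lceil d/N\rceil=O(\log d).$$

Let first $\delta\to0$ with $M$ fixed, and then $M\to\infty$. In each limit, every layer converges locally uniformly and is bounded by a fixed quadratic polynomial in the norm of its input. Dominated convergence gives convergence of the output to $f_d$ in $L^2$. Finite parameters therefore achieve loss at most $\mathcal L(f_d)+1$, which is eventually below $(1-\varepsilon)d$. ∎
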